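# Output Finite-time and Fixed-time Stability under Semidefinite Dissipation, with Gradient Adaptive Control for Continuous Matched Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditions for output finite-time and fixed-time stability are obtained in which the dissipation rate may vanish and the zero-output set need not be invariant. They contain the sufficient conditions of Zimenko, Efimov and Polyakov. They are also necessary when solutions are unique and the settling time is continuous.

The conditions are applied to the gradient adaptive law for controllable single-input linear plants with a matched term $\phi(x)^T\theta$. Take a homogeneous nominal loop of degree $\nu<0$ with least weight $m$, a Lyapunov function of degree $\mu>m$, and a locally Lipschitz regressor with $\phi(0)\neq0$. Then finite-time regulation holds exactly when $\mu<2m+\nu$. Moreover, for every continuous regressor, a nominal design is constructed for which the same law has a settling-time bound independent of the initial plant state. This bound depends on the initial parameter error, but neither excitation nor a known bound on $\theta$ is required.

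## I. Introduction

In adaptive regulation the plant state must vanish, whereas the parameter estimates only have to stay bounded. Exact regulation in finite time is therefore a question of output finite-time stability (OFTS), or of output fixed-time stability (OFxTS) if the time is to be uniformly bounded.

Converse Lyapunov theorems for finite-time and fixed-time stability of the whole state are given in [4], [5], and partial finite-time stability is treated in [2]. In [3], OFTS is characterized for output-Lagrange stable systems with a continuously differentiable output and a vector field that is locally Lipschitz where the output is nonzero. Uniform asymptotic output stability is studied in [6]. The closest work is [1], which relaxes the regularity assumptions of [3] and gives sufficient conditions in terms of a sum $V=U+W$.

The conditions of [1]–[3] all force an output that starts at zero to stay there. An adaptive loop lacks this property once its regressor is nonzero at the set-point, as with an unknown load or gravity. Accordingly, the uncertainty in [1], [7], [8] vanishes at the origin. Nonvanishing terms have been handled using excitation [9], or filters combined with excitation conditions [10]. Hybrid identifiers [11] are another way to accelerate adaptation. For a constant regressor, the gradient law reduces to the integral controller of [12], where the Lyapunov function is chosen to make the extended loop homogeneous.

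This paper has three contributions.

1. Theorems 2 and 3 extend [1, Theorems 4 and 5] to semidefinite dissipation and a noninvariant zero-output set, with an explicit settling-time estimate. For systems with unique solutions, Theorem 4 identifies exactly when the new conditions can be met. This includes every OFTS or OFxTS system with a continuous settling time.
2. Theorem 5 decides when the homogeneous gradient law of [1, Theorem 6] converges in finite time, for a class of regressors containing all locally Lipschitz ones.
3. Theorem 6 shows that, with a suitable nominal design, the gradient law regulates the matched single-input plant of [1] for **any continuous regressor**. The settling time is bounded in terms of the initial parameter error alone.

The auxiliary function used below follows Matrosov's method [13], and integral estimates of the kind we use are familiar from energy decay theory [14]. A cross term similar to ours appears in [10]. Thresholds on exponents for second-order finite-time systems go back to [23].

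Sections II and III fix the notation and background. Section IV contains the stability conditions and the adaptive designs, and Section V concludes.

## II. Notation

- $|\cdot|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball, and $\nabla$ is the row gradient.
- $s_+=\max\{s,0\}$ and $\lceil s\rfloor^\alpha=|s|^\alpha\operatorname{sign}s$.
- $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual classes of comparison functions.
- The symbols $O(\cdot)$ and $o(\cdot)$ refer to $x\to0$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

## III. Preliminaries

Consider
$$\dot x=f(x),\qquad y=h(x),\qquad x\in\mathbb R^n,\tag{1}$$
where $f$ is measurable and locally bounded, the origin is an equilibrium, $h$ is continuous and $h(0)=0$. Put $\mathcal Y=h^{-1}(0)$.

Solutions are those of the Filippov inclusion $\dot x\in F(x)$. The map $F$ is upper semicontinuous with nonempty compact convex values. Forward uniqueness is assumed only where stated, and otherwise every property refers to all solutions. For $\delta\ge0$ put $F_\delta(x)=\operatorname{co}F(x+\delta\mathbb B)$. Two standard facts are used [20, §§7–8].

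**(F1)** If all solutions extend to $[0,\infty)$, those starting in a compact set are uniformly bounded on compact time intervals. If they are also unique, the solution map $\Phi(t,x_0)$ is continuous.

**(F2)** Let $\delta_k\to\delta$. On a compact time interval, a uniformly bounded sequence of solutions of $\dot z\in F_{\delta_k}(z)$ has a subsequence converging uniformly to a solution of $\dot z\in F_\delta(z)$.

The statement "$\dot G\le w$ on a set" means that
$$G(x(t_2))-G(x(t_1))\le\int_{t_1}^{t_2}w(x(t))\,dt$$
for every piece of a solution contained in that set. For $G\in C^1$ it follows from $\nabla G(x)v\le w(x)$ for all $v\in F(x)$.

### A. Output Finite-Time Stability

**Definition 1 [1].** The system (1) is *OFTS* if:

- it is forward complete;
- $|y(t)|\le\beta(|x_0|,t)$ for some $\beta\in\mathcal{KL}$;
- for each $x_0$, the least time $T(x_0)$ after which $y\equiv0$ is finite.

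It is *OFxTS* if, in addition, $T$ is bounded. The system is *unboundedness observable* (UO) if $y$ is unbounded along every solution with a finite escape time.

**Definition 2.** A *terminal set* is a closed forward invariant set $\mathcal Z$, with $0\in\mathcal Z\subset\mathcal Y$, that all solutions from $x_0$ reach within a finite time. The least such time is denoted by $T_{\mathcal Z}(x_0)$.

**Definition 3.** An *auxiliary modulus* is a locally bounded function $\lambda:\mathbb R^n\to[1,\infty)$ that does not increase along solutions.

The result to be improved is the following, with derivatives read along solutions.

**Theorem 1 [1, Theorems 4 and 5].** *Let (1) be UO with unique solutions. Let $U,W\ge0$ be differentiable off $\mathcal Y$, with $\xi_1(|h|)\le U\le\xi_2(|h|)$ for some $\xi_1,\xi_2\in\mathcal K_\infty$. Suppose that, off $\mathcal Y$, the function $V=U+W$ satisfies*
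$$\dot V\le-aU^\alpha,\qquad|\dot W|\le\sum_{i=1}^Nb_iU^{\beta_i},\tag{2}$$
*where $a,b_i>0$, $0<\alpha<1$ and $\beta_i>\alpha$. Then (1) is OFTS.*

*It is OFxTS if, moreover, $\dot V\le-aU^\alpha-a_2U^{\alpha_2}$ with $a_2>0$ and $\alpha_2>\max\{1,\beta_1,\dots,\beta_N\}$, and $W\le\sigma(\rho+|h|)$ for some $\sigma\in\mathcal K_\infty$ and $\rho\ge0$.*

### B. Homogeneity

For weights $r_i>0$ let $D_r(\tau)=\operatorname{diag}\{\tau^{r_i}\}$ and $\|x\|_r=\sum_i|x_i|^{1/r_i}$. A function $g$ is homogeneous of degree $\mu$ if $g(D_r(\tau)x)=\tau^\mu g(x)$. A vector field $f_0$ is homogeneous of degree $\nu$ if $f_0(D_r(\tau)x)=\tau^\nu D_r(\tau)f_0(x)$.

An asymptotically stable continuous homogeneous field has, for each $\mu>0$, a positive definite homogeneous function $V_0$ of degree $\mu$ that is $C^1$ and satisfies $\nabla V_0f_0<0$ off the origin [21]. Any positive power of $V_0$ is again such a Lyapunov function. If $\nu<0$, the origin is finite-time stable.

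**Lemma 1.** *Let $(A,B)$ be controllable with $B\in\mathbb R^n$. Let $f_0(x)=Ax+Bu_0(x)$ be continuous, asymptotically stable and homogeneous of degree $\nu<0$. Put $m=\min_ir_i$. Then $D_r(\tau)B=\tau^mB$, $\max_ir_i=m-(n-1)\nu$, and $m+\nu>0$.*

**Proof of Lemma 1.** With $D=D_r(\tau)$, homogeneity reads
$$(AD-\tau^\nu DA)x=\tau^\nu u_0(x)DB-u_0(Dx)B.$$
If $B$ and $DB$ were independent for some $\tau$, then $u_0$ would be linear, which contradicts finite-time stability. Hence $DB=\tau^{m'}B$ for some weight $m'$, and the left-hand side lies in $\operatorname{span}B$. By induction,
$$DA^kB\in\tau^{m'-k\nu}A^kB+\operatorname{span}\{B,\dots,A^{k-1}B\}.$$
By controllability the weights are $m'-k\nu$ for $k=0,\dots,n-1$, so $m'=m$.

Finally, $B^Tf_0$ is continuous, vanishes at the origin and has degree $m+\nu$. It is not identically zero, since otherwise $B^Tx$ would be conserved. Thus $m+\nu>0$. ∎

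## IV. Main Result

### A. Conditions for Output Finite-Time and Fixed-Time Stability

We drop the upper bound on $U$ in terms of $|h|$ and allow the dissipation rate $d$ to vanish where $U>0$. An auxiliary function $M$ prevents solutions from lingering where $d$ is small.

**Theorem 2.** *Let (1) be forward complete. Let $U:\mathbb R^n\to[0,\infty)$ be continuous with $U(0)=0$, and put $\mathcal X=\{U>0\}$. Let $W\ge0$, $d\ge0$ and $M$ be continuous on $\mathcal X$, and put $V=U+W$. Suppose that, for an auxiliary modulus $\lambda$ and some $\xi,\kappa\in\mathcal K$,*
$$J(v):=\int_0^v\frac{\kappa(s)}s\,ds<\infty,\qquad\xi(|h|)\le U,\tag{3}$$
$$\dot V\le-d\ \text{ on }\mathcal X,\qquad\dot U\le-d\ \text{ on }\{0<\lambda U<1\},\tag{4}$$
$$\dot M\le-U+\lambda\kappa(U)d,\qquad|M|\le\lambda U\kappa(U)\quad\text{on }\mathcal X.\tag{5}$$
*Then (1) is OFTS, $\mathcal Z=\{U=0\}$ is a terminal set, and $T_{\mathcal Z}$ is bounded on bounded sets. For any $\lambda_0\ge\lambda(x_0)$,*
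$$T(x_0)\le T_{\mathcal Z}(x_0)\le\begin{cases}9\lambda_0J(2U(x_0)),&\lambda_0U(x_0)<1,\\[2pt]6\lambda_0^2V(x_0)\kappa(V(x_0))+9\lambda_0J(1),&\text{otherwise.}\end{cases}\tag{6}$$
*If $\xi\in\mathcal K_\infty$, forward completeness may be replaced by UO.*

**Proof of Theorem 2.** Fix a solution from $x_0$, so that $\lambda\le\lambda_0$ along it. By (4), $U$ cannot increase across any subinterval of $(0,1/\lambda_0)$. Hence $U$ is nonincreasing from the moment it is below $1/\lambda_0$. In particular, $\mathcal Z$ is forward invariant.

Before that moment, $U\le V\le V(x_0)$. So $U$ is bounded along the solution, which proves the last assertion.

Consider a time interval on which $0<U\le v$ and $\int d\,dt\le v$. Integrating (5) over it gives
$$\int U\,dt\le2\lambda_0v\kappa(v)+\lambda_0\kappa(v)v=3\lambda_0v\kappa(v).\tag{7}$$

Suppose $U=v\in(0,1/\lambda_0)$ at some instant. By the second inequality in (4), estimate (7) applies from that instant for as long as $U\ge v/2$. Thus $U$ is halved within time $6\lambda_0\kappa(v)$. Repeating the argument, $U$ reaches zero within time
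$$6\lambda_0\sum_{j\ge0}\kappa(2^{-j}v)\le\frac{6\lambda_0}{\ln2}J(2v)\le9\lambda_0J(2v).$$

If $\lambda_0U(x_0)\ge1$, the first inequality in (4) lets us apply (7) with $v=V(x_0)$ for as long as $U\ge1/(2\lambda_0)$. This phase lasts at most $6\lambda_0^2v\kappa(v)$, and (6) follows.

On a compact set choose one $\lambda_0$. The part of that set where $\lambda_0U\ge1$ is a compact subset of $\mathcal X$, so $V$ is bounded there. Hence $T_{\mathcal Z}(x_0)\le\tau(|x_0|)$ for a continuous nondecreasing function $\tau$.

By (F1), $\sup_t|y(t)|$ is then bounded on bounded sets of initial states. For $x_0$ near zero, $\xi(|y(t)|)\le U(x_0)$. Therefore $\sup_t|y(t)|\le\sigma(|x_0|)$ for some $\sigma\in\mathcal K$, and
$$|y(t)|\le\sigma(|x_0|)e^{\tau(|x_0|)-t}.$$
This is the required $\mathcal{KL}$ estimate. ∎

**Theorem 3.** *In addition to the hypotheses of Theorem 2, let a continuous function $S\ge0$ satisfy $\dot S\le-kS^p$ on $\{S>S_0\}$, where $k,S_0>0$ and $p>1$. Let $V$ and $\lambda$ be bounded on $\mathcal X\cap\{S\le S_0\}$. Then $T_{\mathcal Z}$ is bounded and (1) is OFxTS.*

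**Proof of Theorem 3.** Every solution reaches $\{S\le S_0\}$ within time $S_0^{1-p}/(k(p-1))$. At that moment either $U=0$, or (6) gives a uniform bound on the remaining time. ∎

**Remark 1.** Theorem 1 is the case $M=0$, $d=\frac a2U^\alpha$, $\kappa(s)=s^{1-\alpha}$, with $\lambda$ a large constant and $S=U$.

The integral condition in (3) cannot be omitted. If the integral diverges and $s/\kappa(s)\to0$ as $s\to0$, take $\dot x=-x/\kappa(|x|)$ with $y=x$. The remaining hypotheses hold with $U=V=|x|$, $d=U/\kappa(U)$ and $M=0$, but the origin is not reached in finite time.

For the converse we need a smoothing lemma. Its proof adapts the inflation and mollification technique of [15], [16]; see also [17] for continuous vector fields.

**Lemma 2.** *Let $G$ be continuous and positive on an open set $\mathcal O$, with $\dot G\le-1$ there. Then there is $L\in C^\infty(\mathcal O)$ such that $|L-G|\le G/2$ and $\nabla L(x)v\le-1/2$ for all $x\in\mathcal O$ and $v\in F(x)$.*

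**Proof of Lemma 2.** Fix a compact set $K\subset\mathcal O$ and $\eta>0$. Put $K_i=K+i\varrho\mathbb B$, with $\varrho>0$ so small that $K_3\subset\mathcal O$. Let $C>0$ bound $F$ on $K_3$, and set $\Delta=\varrho/(2C)$.

For $\delta\le\varrho$, solutions of $\dot z\in F_\delta(z)$ starting in $K_1$ stay in $K_2$ on $[0,2\Delta]$. If $\delta>0$ is small enough, all of them satisfy
$$G(z(t))+t\le G(z(0))+\min\{\eta,\Delta/4\},\qquad0\le t\le2\Delta.\tag{8}$$
Otherwise (F2) would produce a solution of (1) violating $\dot G\le-1$. Decrease $\delta$ so that also $|G(x+p)-G(x)|\le\eta$ for $x\in K$ and $|p|\le\delta$.

For $x\in K_1$, let $\bar G(x)$ be the maximum of $G(z(t))+\frac34t$ over these solutions with $z(0)=x$ and over $t\in[0,2\Delta]$. By (F2), the maximum exists and $\bar G$ is upper semicontinuous. By (8), $G\le\bar G\le G+\eta$, and the maximum is attained at some $t\le\Delta$.

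Let $x\in K$, $v\in F(x)$, $|p|\le\delta/2$ and $0<\tau\le\delta/(2C)$. The segment $t\mapsto x+p+tv$, $t\in[0,\tau]$, stays within $\delta$ of $x$, so it solves the inflated inclusion. Since $\tau\le\Delta$, we may continue it by a maximizing solution. This gives
$$\bar G(x+p)\ge\bar G(x+p+\tau v)+\tfrac34\tau.$$
Average over $p$ against a smooth probability density supported in $\frac\delta2\mathbb B$. The result is a function $L_K$, smooth near $K$, with $|L_K-G|\le2\eta$ and $\nabla L_Kv\le-3/4$ on $K$.

Now take a locally finite smooth partition of unity $\{\chi_j\}_{j\ge1}$ on $\mathcal O$ with compact supports. Construct $L_j$ as above on $\operatorname{supp}\chi_j$, so accurately that on this set
$$|L_j-G|\le G/2,\qquad|L_j-G|\,|\nabla\chi_jv|\le2^{-j-2}\quad\text{for }v\in F(x).$$
Put $L=\sum\chi_jL_j$. Then $|L-G|\le G/2$. Since $\sum\nabla\chi_j=0$,
$$\nabla Lv=\sum\chi_j\nabla L_jv+\sum(L_j-G)\nabla\chi_jv\le-\tfrac34+\tfrac14.\qquad∎$$

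**Theorem 4.** *Let (1) be forward complete with unique solutions. The conditions of Theorem 2 can be satisfied if and only if there is a terminal set with continuous $T_{\mathcal Z}$. Those of Theorem 3 can be satisfied if and only if there is one with continuous and bounded $T_{\mathcal Z}$. In both cases the functions can be taken smooth on $\mathcal X$.*

*In particular, these conditions are necessary and sufficient for OFTS and OFxTS, respectively, among such systems with a continuous settling-time function.*

**Proof of Theorem 4.** Suppose the conditions of Theorem 2 hold. The sets $\{T_{\mathcal Z}\le t\}=\Phi(t,\cdot)^{-1}(\mathcal Z)$ are closed, so $T_{\mathcal Z}$ is lower semicontinuous. By (6), it tends to zero at points of $\mathcal Z$. With $t=T_{\mathcal Z}(x)$ we get
$$T_{\mathcal Z}(x')\le t+T_{\mathcal Z}(\Phi(t,x'))\to t\quad\text{as }x'\to x.$$
Hence $T_{\mathcal Z}$ is continuous. Under Theorem 3 it is also bounded.

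Conversely, let $T_{\mathcal Z}$ be continuous. The function $\bar y(x)=\sup_{t\ge0}|h(\Phi(t,x))|$ is locally a maximum over a fixed compact time interval, so it is continuous. It is nonincreasing along solutions and vanishes on $\mathcal Z$.

Apply Lemma 2 to $G=T_{\mathcal Z}+\min\{1,\bar y\}$ on $\mathbb R^n\setminus\mathcal Z$, and extend $L$ by zero on $\mathcal Z$. Then (3)–(5) hold with
$$U=L^2,\quad d=L,\quad W=M=0,\quad\lambda=1,\quad\kappa(s)=\sqrt s,\quad\xi(s)=\frac{s^2}{4(1+s)^2}.$$
If $T_{\mathcal Z}$ is bounded, so is $V$, and Theorem 3 applies with $S=0$.

Finally, if (1) is OFTS with continuous $T$, then $\mathcal Z=T^{-1}(0)$ is a terminal set and $T_{\mathcal Z}=T$. ∎

The function produced by the converse depends on the unknown flow. The role of $W$ and $M$ in Theorem 2 is to let us work with the natural storage function instead, as we do next.

### B. Adaptive Control Design

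Consider the plant of [1],
$$\dot x=Ax+B(\phi(x)^T\theta+u),\tag{9}$$
where $(A,B)$ is controllable, $u\in\mathbb R$, $\phi:\mathbb R^n\to\mathbb R^q$ is known and continuous, and $\theta$ is an unknown constant. We use the gradient law
$$u=u_0(x)-\phi(x)^T\omega,\qquad\dot\omega=\gamma\phi(x)g(x),\qquad g=\nabla V_0B,\quad\gamma>0.\tag{10}$$

Put $f_0=Ax+Bu_0$ and $\psi=\phi-\phi(0)$. Call the pair $(u_0,V_0)$ *admissible* if:

- $u_0$, $V_0$ and $g$ are continuous on $\mathbb R^n$ and vanish at the origin;
- $V_0$ is $C^1$ off the origin, and $V_0\ge\xi(|x|)$ for some $\xi\in\mathcal K$;
- $\nabla V_0f_0\le-2d$ off the origin, for a continuous positive definite function $d(x)$.

With $e=\theta-\omega$, the closed loop is
$$\dot x=f_0(x)+B\phi(x)^Te,\qquad\dot e=-\gamma\phi(x)g(x),\qquad y=x.\tag{11}$$
Its solutions need not be unique. If $\phi(0)\ne0$, the set $\{x=0\}$ is not invariant, so Theorem 1 cannot be applied with any choice of functions.

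**Lemma 3.** *For an admissible pair, $V=V_0+|e|^2/(2\gamma)$ satisfies $\dot V\le-2d$. Suppose further that solutions starting in any bounded set are uniformly bounded, and that for some $\varepsilon\in(0,1/2)$,*
$$V_0^{1-\varepsilon}=O(d),\qquad|g||\psi|=o(d).\tag{12}$$
*If $\phi(0)\ne0$, suppose also that*
$$|B^Tx||g|=O(V_0),\qquad|B^Tx|=O(V_0^{1/2+\varepsilon}),\qquad|B^Tf_0|+|\psi|=O(d^{1/2+\varepsilon}).\tag{13}$$
*Then (11) is OFTS, and its settling time is bounded on bounded sets.*

**Proof of Lemma 3.** Where $x\neq0$,
$$\dot V_0\le w:=-2d+g\phi^Te.\tag{14}$$
The function $w$ is continuous and vanishes when $x=0$. If $x(t_0)=0$ and $t'$ is the last zero of $x$ in $[t_0,t]$, then $V_0(x(t))\le\int_{t'}^tw=o(t-t_0)$. So (14) holds everywhere for the upper right Dini derivative, and hence in integral form. Adding the derivative of $|e|^2/(2\gamma)$ gives $\dot V\le-2d$.

Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\phi(0)$, and define
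$$P=\frac{|\Pi e|^2}{2\gamma},\qquad U=V_0+P,\qquad W=\frac{|(I-\Pi)e|^2}{2\gamma}.$$
We first work in a ball $|(x,e)|\le R$, and write $C$ for constants depending on $R$. The $O$-estimates hold throughout this ball, because $V_0$ and $d$ are continuous and positive for $x\ne0$.

Since $(I-\Pi)\phi(0)=0$, we have $|\dot W|\le R|\psi||g|$. By (12), this is at most $d$ when $U<1/C$. This gives (4).

If $\phi(0)=0$, take $M=0$. Then $U=V_0\le CU^\varepsilon d$, which is (5) with $\kappa(s)=s^\varepsilon$.

Otherwise put
$$z=\phi(0)^Te,\qquad M=-\frac{z\,B^Tx}{\gamma|\phi(0)|^2|B|^2},$$
so that $z^2=2\gamma|\phi(0)|^2P$. We have
$$\tfrac d{dt}B^Tx=B^Tf_0+|B|^2(z+\psi^Te),\qquad|\dot z|\le C|g|.$$
With $\sigma=\frac12+\varepsilon$, the estimates (13) yield
$$|M|\le CU^{1+\varepsilon},\qquad\dot M\le-2P+CP^{1/2}d^\sigma+CV_0.$$
By Young's inequality,
$$CP^{1/2}d^\sigma=CP^{1-\sigma}\big(P^{1-1/(2\sigma)}d\big)^\sigma\le P+C'P^{1-1/(2\sigma)}d.$$
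Here $1-1/(2\sigma)\ge\varepsilon$, and $V_0\le CU^\varepsilon d$ by (12). Hence $\dot M\le-U+CU^\varepsilon d$, which again is (5).

Choose a nondecreasing function $C(R)\ge1$ dominating these constants. Let $R(x,e)$ be the supremum of the norm along all solutions from $(x,e)$. Then $\lambda=C(R(x,e))$ is an auxiliary modulus, and Theorem 2 applies. ∎

For homogeneous nominal designs, the lemma leads to an exact answer.

**Theorem 5.** *Let $u_0$ and $m$ be as in Lemma 1. Let $V_0$ be a homogeneous Lyapunov function for $f_0$ of degree $\mu>m$, continuously differentiable off the origin. Let the continuous regressor satisfy*
$$|\phi(x)-\phi(0)|=o(\|x\|_r^{m+\nu}),\tag{15}$$
*as every locally Lipschitz regressor does. Then, for any $\theta$ and $\gamma>0$, all solutions of (11) are bounded, and (11) is OFTS if and only if*
$$\phi(0)=0\qquad\text{or}\qquad\mu<2m+\nu.\tag{16}$$
*If (16) fails, there is a nonempty open set of initial states from which $x$ vanishes on no time interval.*

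**Proof of Theorem 5.** Put $\rho=\|x\|_r$ and $d=-\frac12\nabla V_0f_0$, with $d(0)=0$. Homogeneity and Lemma 1 give
$$V_0\asymp\rho^\mu,\quad d\asymp\rho^{\mu+\nu},\quad|g|=O(\rho^{\mu-m}),\quad|x|=O(\rho^m),\quad|B^Tf_0|=O(\rho^{m+\nu}).$$
So the pair is admissible, and locally Lipschitz regressors satisfy (15). The function $V$ is radially unbounded and nonincreasing, which bounds the solutions uniformly.

*Sufficiency.* Condition (12) holds for $\varepsilon\le-\nu/\mu$. If $\mu<2m+\nu$, then
$$\frac m\mu>\frac12,\qquad\frac{m+\nu}{\mu+\nu}>\frac12,$$
so (13) holds for small $\varepsilon$. Lemma 3 applies.

*Necessity.* Let $\phi(0)\ne0$ and $\mu\ge2m+\nu$. Then $2(\mu-m)\ge\mu+\nu$, so $g^2\le C_1d$ on $\{V\le1\}$ for some $C_1$. With $P$ and $z$ as in Lemma 3, we have $\dot P=-zg-e^T\Pi\psi g$. Together with (14), this gives
$$\tfrac d{dt}(P-V_0)\ge2d-2|g||z|-2|g||\psi||e|.$$
On $\{V\le1\}$,
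$$2|g||z|\le\tfrac12d+2C_1z^2=\tfrac12d+kP$$
for a constant $k>0$. By (12), there is $v\in(0,1)$ such that $2|g||\psi||e|\le d/2$ and $kV_0\le d$ on the forward invariant set $\{V<v\}$. On that set,
$$\tfrac d{dt}(P-V_0)\ge d-kP\ge-k(P-V_0).$$

Consequently, every solution starting in the nonempty open set $\{V<v,\ P>V_0\}$ has $P(t)>0$, and hence $z(t)\ne0$, for all $t$. If $x$ vanished on an interval, (11) would give $Bz=0$ there, a contradiction. ∎

**Remark 2.** The interval $m<\mu<2m+\nu$ is nonempty by Lemma 1. A suitable power of any homogeneous Lyapunov function therefore yields finite-time regulation for all locally Lipschitz regressors.

In comparison, [1, Theorem 6] requires $|\phi|\le c\|x\|_r^\delta$ with $\delta>\nu+\max_ir_i$. This forces $\phi(0)=0$, and for $n\ge2$ it excludes even $\phi(x)=x$.

**Example 1.** Consider a pendulum with an unknown constant load, to be held at the angle $q^*$:
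$$\dot x_1=x_2,\qquad\dot x_2=\theta_1\sin(x_1+q^*)+\theta_2x_2+\theta_3+u.$$
Take $u_0=-\lceil x_1\rfloor^{1/3}-\lceil x_2\rfloor^{1/2}$, so that $r=(3,2)$, $\nu=-1$ and $m=2$. Let
$$\mathcal E=\tfrac34|x_1|^{4/3}+\tfrac12x_2^2,\qquad V_1=\mathcal E^{5/4}+kx_1x_2.$$
Along the nominal loop,
$$\dot V_1=-\tfrac54\mathcal E^{1/4}|x_2|^{3/2}+k\big(x_2^2-|x_1|^{4/3}-x_1\lceil x_2\rfloor^{1/2}\big).$$
On the sphere $\|x\|_r=1$, the first term vanishes only where $x_2=0$, and there the bracket is negative. So $V_1$ is a Lyapunov function of degree $5$ for small $k>0$.

Condition (16) reads $\mu<3$. Thus the law (10) is not finite-time convergent with $V_0=V_1$, but it is with $V_0=\sqrt{V_1}$. Every homogeneous Lyapunov function that is differentiable at the origin has $\mu>3$, and therefore fails.

**Remark 3.** The exponent in (15) cannot be lowered in general. Take $n=q=1$, $A=0$, $B=r=1$, and
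$$u_0=-\lceil x\rfloor^{1+\nu},\qquad V_0=|x|^\mu/\mu,\qquad\phi=|x|^\delta,$$
where $\delta=1+\nu-\eta>0$ and $0<2\eta\le\mu+\nu$. For $x>0$,
$$\dot x=x^\delta(e-x^\eta),\qquad\dot e=-\gamma x^{\mu+\nu-\eta}.$$
Consider the region $\{x>0,\ x^\eta<2e,\ V<v\}$ with $v$ small. On its boundary curve $x^\eta=2e$,
$$\tfrac d{dt}(2e-x^\eta)=\tfrac\eta2x^{\nu+\eta}-2\gamma x^{\mu+\nu-\eta}>0.$$
Inside, $\dot e\ge-2\gamma e$, and $\dot x>0$ whenever $x^\eta<e$. So solutions stay in the region and $x$ never vanishes.

A regressor that is merely continuous may violate (15) for every homogeneous design. The next theorem therefore fits the nominal feedback to the modulus of continuity of $\phi$. The construction modifies Korobov's controllability function [18] and the implicit Lyapunov function method [19], and it uses nonlinear damping [22].

**Theorem 6.** *For every controllable single-input pair $(A,B)$ and every continuous $\phi$, there is an admissible pair $(u_0,V_0)$, independent of $\theta$, with the following property. For each $\gamma>0$, the loop (11) is OFTS and has bounded solutions. Moreover, there is a function $T_{\max}:[0,\infty)\to[0,\infty)$ such that, for all $\theta$, all $x(0)\in\mathbb R^n$ and all $\varrho\ge|\theta-\omega(0)|$,*
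$$x(t)=0\qquad\text{for every }t\ge T_{\max}(\varrho).$$

**Proof of Theorem 6.** After a linear change of coordinates and a linear feedback, we may assume that $(A,B)$ is a chain of integrators, with $B^Tx=x_n$.

*Step 1: matrices.* Put $H=\operatorname{diag}\{n,n-1,\dots,1\}$, and define
$$E(t)=e^{-At}BB^Te^{-A^Tt},\qquad X=\int_0^1(1-t)E\,dt,\qquad X_0=\int_0^1E\,dt.$$
Both integrals are positive definite by controllability. We have $AE+EA^T=-E'$ and $HE+EH=tE'+2E$. Integration by parts gives
$$AX+XA^T=BB^T-X_0,\qquad HX+XH=X_0.$$
With $Q=X^{-1}$ and $K=-\frac12B^TQ$, it follows that
$$\zeta^TQ(A+BK)\zeta=-\zeta^TQH\zeta<0\qquad\text{for }\zeta\ne0.$$
Choose $N>0$ so large that $\zeta^TQ(2NI-H)\zeta>0$ for $\zeta\neq0$.

*Step 2: amplitude.* Let $\varpi(s)=\max_{|x|\le s}|\psi(x)|$. Choose $s_k\downarrow0$ with $\varpi(s_k)\le4^{-k}$, and set
$$b(s)=\sum_{k\ge1}2^{-k}\frac s{s+s_{k+1}}.$$
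This function is smooth on $(0,\infty)$, increasing and concave, with $b(0+)=0$ and $b<1$. In particular, $0\le sb'\le b$. On $[s_{k+1},s_k]$ we have $b\ge2^{-k-1}$, so $\varpi(s)/b(s)\to0$ as $s\to0$.

*Step 3: an implicit function.* Define
$$\ell(s)=\frac s{1+s^2},\qquad a(s)=b(s)(1+s^2)^N,\qquad\Lambda(s)=a(s)\operatorname{diag}\{\ell(s)^n,\dots,\ell(s)\}.$$
Then
$$\Gamma(s):=s\Lambda'\Lambda^{-1}=\frac1{1+s^2}H+\frac{s^2}{1+s^2}(2NI-H)+\frac{sb'}bI.$$
By Step 1, the ratio $\zeta^TQ\Gamma(s)\zeta/\zeta^TQ\zeta$ lies between two positive constants, uniformly in $s$.

For $x\ne0$ and $\zeta=\Lambda(s)^{-1}x$, we have $s\,\partial_s(\zeta^TQ\zeta)=-2\zeta^TQ\Gamma\zeta$. Hence $\zeta^TQ\zeta$ decreases strictly from $\infty$ to $0$ as $s$ runs over $(0,\infty)$. The equation $\zeta^TQ\zeta=1$ therefore defines a function $s(x)$, which is $C^1$ off the origin by the implicit function theorem.

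Put $s(0)=0$. The sublevel sets of $s$ are ellipsoids shrinking to the origin, so $s$ is continuous, positive definite and radially unbounded.

We have $\Lambda^{-1}A\Lambda=A/\ell$ and $\Lambda^{-1}B=B/(a\ell)$. Differentiating $\zeta^TQ\zeta=1$ along $\dot x=Ax+Bw$ thus gives
$$\dot s=(1+s^2)\,\frac{\zeta^TQ(A\zeta+Bw/a)}{\zeta^TQ\Gamma\zeta}.$$
Consequently there are constants $c,C>0$ such that, with $p=\nabla s\,B$,
$$\nabla s\,(Ax+BaK\zeta)\le-c(1+s^2),\qquad|p|\le C(1+s^2)/a.\tag{17}$$

*Step 4: the controller.* Set $u_0(0)=0$ and
$$u_0=a(s)K\zeta-(s-1)_+|\phi|^2p,\qquad V_0=\int_0^{s(x)}\frac{b(\tau)^{3/2}}{1+\tau^2}\,d\tau<\frac\pi2.$$
By (17), $\nabla V_0f_0\le-cb^{3/2}$ and $|g|\le Cb^{1/2}$, where $b=b(s(x))$. So the pair is admissible with $d=\frac c2b^{3/2}$.

Near the origin, concavity gives $s=O(b)$ and $V_0\asymp sb^{3/2}$. Also $|x|=O(sb)=o(s)$, so $|\psi(x)|\le\varpi(s)=o(b)$. Finally, $B^Tf_0=u_0=O(b)$. Therefore
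$$V_0^{3/5}=O(d),\qquad|g||\psi|=o(d),\qquad|x_n||g|=O(V_0),$$
$$|x_n|=O(V_0^{2/3}),\qquad|B^Tf_0|+|\psi|=O(d^{2/3}).$$
These estimates imply (12) and (13) with $\varepsilon=1/6$.

*Step 5: the uniform bound.* Let $|e(0)|\le\varrho$. Since $V$ is nonincreasing and $V_0<\pi/2$,
$$|e(t)|^2\le\bar e^2:=\varrho^2+\pi\gamma,$$
whatever $x(0)$ is. For $s\ge S_0:=\max\{2,\bar e/\sqrt{2c}\}$, inequality (17) gives
$$\dot s\le-c(1+s^2)-|\phi|^2p^2+|\phi||p|\bar e\le-c(1+s^2)+\frac{\bar e^2}4\le-\frac c2(1+s^2).$$
Hence solutions starting in bounded sets are uniformly bounded, and Lemma 3 applies.

Every solution with $|e(0)|\le\varrho$ enters the compact set $\{s\le S_0,\ |e|\le\bar e\}$ within time $\pi/c$. By Lemma 3, the settling time is bounded on that set. The sum of the two bounds is $T_{\max}(\varrho)$. It does not otherwise depend on $\theta$, because (11) does not. ∎

**Remark 4.** Theorem 6 is uniform in $x(0)\in\mathbb R^n$, and in $\omega(0)$ over bounded sets. Uniformity over all $\omega(0)\in\mathbb R^q$ is not claimed.

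The design of [1, Theorem 7] also starts its estimate $\hat\theta=\theta_{\max}\arctan\omega$ in a bounded set. It needs a known bound $\theta_{\max}$ and growth restrictions on $\phi$ at zero and at infinity, all of which are removed here.

That design can also lose forward completeness. For $n=1$, $B=1$, $\phi=x$ and nominal Lyapunov function $x^2/2$, it gives $\frac d{dt}\hat\theta=\gamma x^2$. If $x(0)=1$ and $\omega(0)$ is large, $\hat\theta$ reaches $\pi\theta_{\max}/2$ in finite time, so $\omega$ escapes. The law (10) avoids this by using a bounded Lyapunov function instead of saturating the estimate.

## V. Conclusions

The output stability conditions of [1] have been extended to semidefinite dissipation and a noninvariant zero-output set. The extension is necessary and sufficient for systems with unique solutions and a continuous settling time.

For matched single-input plants, it gives the exact range of Lyapunov degrees for which the homogeneous gradient law converges in finite time under (15). It also gives, for any continuous regressor, a gradient law whose settling time is bounded in terms of the initial parameter error alone. Unmatched uncertainty, unknown input gains and tracking are not covered.
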